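# Coalitional Personalized Federated Learning: Non-Existence and Hardness of Stability for Atomic Agents in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In coalitional personalized federated learning (CPFL), agents with different prior means form coalitions, and each coalition shares an averaged model. The paper introducing CPFL proposes an algorithm, BISCAN, for finding a partition that is individually stable and in-coalition core stable when parameters are one-dimensional. It leaves higher dimensions open. We answer this question negatively for atomic agents with equal sample sizes. We exhibit eleven agents in the plane for whom no individually stable partition exists, and we prove that deciding whether one exists is NP-complete in every fixed dimension $d\ge2$. For uniformly random prior means of fixed density in such a dimension, existence has exponentially small probability. On the line, we give an instance in which no partition into intervals has both stability properties, so the guarantee stated for BISCAN is false. We recover a polynomial-time guarantee on the line when individual moves must preserve intervals.

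## 1 Introduction

Federated learning lets agents reduce estimation variance by pooling their models, at the price of bias when their data distributions differ. Self-interested agents therefore care about who their partners are. Donahue & Kleinberg (2021a;b) model this choice as a hedonic game among agents with a common prior.

The CPFL framework (Anonymous, n.d.) allows different prior means. With equal sample sizes, an agent's error is, up to an additive constant, her squared distance to the coalition mean plus a term inversely proportional to the coalition size. The goal is a partition with two properties. **Individual stability** forbids profitable moves that the receiving coalition accepts. **In-coalition core stability** forbids profitable secessions from within a coalition. We call a partition with both properties *stable*. Theorem 3.5 of the CPFL paper asserts that BISCAN always finds one on the line, and the paper's conclusion asks what happens in higher dimensions.

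There are reasons to expect existence. A socially optimal partition is already in-coalition core stable. Preferences come from symmetric distances. Moreover, one member's objection is enough to stop a newcomer, so many partitions are individually stable merely because every attractive move is vetoed. A counterexample has to exclude all such partitions using only Euclidean geometry.

**Contributions.** All results concern atomic agents with equal sample sizes, in the nontrivial regime where sampling variance exceeds prior variance.

- **Non-existence.** Eleven agents in the plane can have no individually stable partition, even with no requirement of in-coalition core stability (Theorem 3.1). The example survives perturbation. Consequently, for $d\ge2$, large uniformly random instances of fixed density have no such partition with high probability (Corollary 3.2).
- **Hardness.** For every fixed $d\ge2$, it is NP-hard to distinguish instances with a stable partition from instances with no individually stable partition (Theorem 4.1).
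- **The line.** No algorithm that always outputs intervals can guarantee stability (Theorem 5.1). This includes BISCAN. In polynomial time, one can still obtain in-coalition core stability together with stability against moves that preserve intervals (Theorem 5.3).

We do not decide whether unrestricted stable partitions always exist on the line.

### 1.1 Related Work

**Hedonic Games.** Individual stability goes back to Drèze & Greenberg (1980) and Bogomolnaia & Jackson (2002). Odd cycles of preferences are a classical obstruction to it. Using an unstable subgame to force behavior in a reduction is also standard; see Peters & Elkind (2015). We use both ideas. Brandt et al. (2022) show that individually stable partitions can fail to exist in symmetric fractional hedonic games. These constructions choose rankings or pairwise values freely, whereas we may choose only two coordinates per agent. Igarashi & Elkind (2016) compute individually stable partitions when coalitions must be connected in a forest. Theorem 5.3 uses their algorithm, and our addition is the guarantee against arbitrary secessions.

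**Geometric Coalition Formation.** The closest economic model is that of Bogomolnaia et al. (2008), with equally shared costs, linear distances and a facility at the median. There, Nash stable and core stable partitions may fail to exist, and stable partitions need not consist of intervals. Milchtaich & Winter (2002) and Ahmadi et al. (2022) study distance-based preferences with a limited number of groups. They obtain existence on the line and negative results beyond it. De la Haye et al. (2026) prove that interval equilibria exist on the line for several distance-based costs. The single-agent moves in these works need no consent, so their negative results do not give non-existence for individual stability.

**Federated Learning.** Donahue & Kleinberg (2021a) construct individually stable partitions for a common prior and two sample sizes. Hasan (2026) obtains stability from allocation rules that induce a potential game. We keep the CPFL errors and averaging rule unchanged. We know of no earlier non-existence or hardness result for individual stability in this game.

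## 2 Problem Formulation and Preliminaries

**Notation.** We write $[i:j]=\{i,\dots,j\}$ and $C+k=C\cup\{k\}$. The coalition of agent $k$ in a partition $\mathcal C$ is $\mathcal C(k)$.

### 2.1 Federated Hedonic Game

There are $K$ agents with prior means $x_1,\dots,x_K\in\mathbb R^d$. Let $x_C$ be the average of the means in coalition $C$. The error of $k\in C$ is

$$E_k(C)=\|x_k-x_C\|^2+\frac{T}{|C|},\qquad T>0. \tag{1}$$

This is the CPFL error for equal sample sizes, with its additive constant removed. The parameter $T$ is the sampling variance of a local estimate minus the prior variance, and it can take any positive value. Local training has error $T$.

### 2.2 Solution Concepts

A coalition is *individually rational* (IR) if all its members have error at most $T$. A coalition $C$ *accepts* $k\notin C$ if $E_j(C+k)\le E_j(C)$ for all $j\in C$.

**Definition 2.1 (Individual Stability).** A move of $k$ to another coalition $C\in\mathcal C$ is *admissible* if $C$ accepts $k$ and $E_k(C+k)<E_k(\mathcal C(k))$. A partition is *individually stable* if its coalitions are IR and no move is admissible.

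**Definition 2.2 (In-Coalition Core Stability).** A nonempty set $S\subsetneq C$ *blocks* $C$ if $E_k(S)\le E_k(C)$ for all $k\in S$, with at least one strict inequality. A partition is *in-coalition core stable* if none of its coalitions is blocked.

As is customary, Definition 2.1 includes the option of training alone. The CPFL paper covers that option through in-coalition core stability, so our stable partitions are exactly the ones it seeks.

Let $Q(C)=\sum_{k\in C}\|x_k-x_C\|^2$. We use three elementary facts. The third is the calculation behind Proposition 3.3(a) of the CPFL paper.

**Lemma 2.3.** *Let $|C|=n\ge2$.*

*(a) If $C$ is IR, every squared distance within $C$ is at most $4T(1-1/n)$.*

*(b) If $C$ is IR, the average squared distance over pairs in $C$ is at most $2T$.*

*(c) If $Q(C)\le T$, no subset blocks $C$. In particular, $C$ is IR.*

All proofs are in the Appendix.

## 3 Non-Existence with Two-Dimensional Parameters

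In this section, we describe the counterexample and then show that it is typical of large random instances.

### 3.1 An Instance with Eleven Agents

Set $T=10080$ and read indices modulo 5. There are five *ring agents* $f_1,\dots,f_5$ and six *anchors* $a_1,\dots,a_5,a_5'$. The *twins* $a_5$ and $a_5'$ have the same mean.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f_i$ | $(65,-189)$ | $(-41,-120)$ | $(0,0)$ | $(126,0)$ | $(160,-116)$ |
| $a_i$ | $(-46,-247)$ | $(-123,-23)$ | $(63,108)$ | $(244,-40)$ | $(173,-220)$ |

Let $A_i=\{a_i\}$ for $i\le4$ and $A_5=\{a_5,a_5'\}$. The $i$-th *block* is $B_i=A_i\cup\{f_i,f_{i+1}\}$. Geometrically, the blocks are five triangles erected on the sides of a pentagon.

**Theorem 3.1.** *This instance has no individually stable partition. Moreover, there is $\rho>0$ such that the same holds after embedding it in $\mathbb R^d$, $d\ge2$, and moving each mean by at most $\rho$.*

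The geometry confines each IR coalition to a block and gives every ring agent $f_i$ the ranking

$$B_{i-1}\ \succ\ B_i\ \succ\ A_i+f_i\ \succ\ A_{i-1}+f_i\ \succ\ \{f_i\}. \tag{2}$$

Thus $f_i$ prefers her own anchors when she is their only partner, but leaves them whenever she can complete the preceding block. On an odd ring, some agent can always do so.

The twins are essential to this design. If block $i$ has one anchor, then

$$s_i=E_f(B_i)-\tfrac43E_f(A_i+f)$$

has the same value for $f=f_i$ and $f=f_{i+1}$. With single anchors everywhere, (2) would force $s_{i-1}<s_i$ all the way around the ring. Doubling one anchor changes the coefficient in that block from $4/3$ to $9/8$, which allows the cycle to close.

### 3.2 Random Instances

**Corollary 3.2.** *Fix $d\ge2$, $T>0$ and $\lambda>0$. Draw $K$ prior means independently and uniformly from a $d$-dimensional cube of volume $K/\lambda$. There is $\gamma>0$ such that, for all large $K$, an individually stable partition exists with probability at most $e^{-\gamma K}$.*

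## 4 Hardness with Two-Dimensional Parameters

A server might still hope to find a stable partition whenever one exists. The next theorem rules out doing so in polynomial time unless $\mathrm P=\mathrm{NP}$. Inputs are rational numbers written in binary.

**Theorem 4.1.** *For every fixed $d\ge2$, it is NP-hard to distinguish between*

*(a) instances that have a stable partition, and*

*(b) instances that have no individually stable partition.*

*This holds even if $T=10080$ and every IR coalition has at most four members. In particular, existence of an individually stable partition is NP-complete, and existence of a stable partition is NP-hard.*

The reduction draws a planar formula on a square grid, with spacing chosen so that only neighbors can cooperate. Small displacements determine which neighbor each agent prefers. For each clause, a copy of the eleven-agent instance forces one particular pair to form. That pair forces further pairs along a path, ending at a literal that must be true.

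## 5 Discussion of One-Dimensional Parameters

In this section, $x_1\le\dots\le x_K$. An *interval partition* consists of sets $[i:j]$. BISCAN forms intervals and then shifts their boundaries, so its output is of this kind.

### 5.1 Intervals Do Not Suffice

**Theorem 5.1.** *Let $T=100$. Place one agent at $-9$, one at $-6$, and $1500$ at each of $0$ and $1$. This instance has a stable partition, but no stable interval partition.*

Hence Theorem 3.5 of the CPFL paper is false as stated, and no other choice of boundaries repairs it. In our stable partition, the agent at $-9$ is refused by the nearer group and joins the farther one.

**Remark 5.2.** BISCAN itself already fails for $T=12$ and means $(0,3,5,100)$. It returns $\{1,2\},\{3\},\{4\}$. Agent 2 can then join agent 3, lowering their errors from $8.25$ and $12$ to $7$. The step that fails is Lemma 3.4(b) of that paper, at $i=3$.

### 5.2 A Guarantee for Adjacent Moves

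**Theorem 5.3.** *For $d=1$, one can compute in polynomial time an interval partition that is in-coalition core stable and has no admissible move of an agent $k$ to a coalition $C$ for which $C+k$ is an interval.*

Seceding subsets are unrestricted here. By Theorem 5.1, the restriction on individual moves cannot be removed.

## 6 Conclusion

For atomic agents with equal sample sizes, individual stability can fail in the plane, and its existence is NP-complete to decide. On the line, interval partitions can prevent all secessions and all adjacent moves, but cannot always prevent longer moves as well. Whether a stable partition always exists on the line is therefore open again. Any proof of existence must use coalitions that are not intervals.

## References

S. Ahmadi, P. Awasthi, S. Khuller, M. Kleindessner, J. Morgenstern, P. Sukprasert, and A. Vakilian. Individual preference stability for clustering. *ICML*, 2022.

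Anonymous. Coalitional personalized federated learning: A hedonic game perspective. Manuscript under review, n.d.

R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4), 2000.

A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38(2), 2002.

A. Bogomolnaia, M. Le Breton, A. Savvateev, and S. Weber. Stability of jurisdiction structures under the equal share and median rules. *Economic Theory*, 34(3), 2008.

F. Brandt, M. Bullinger, and A. Wilczynski. Reaching individually stable coalition structures. arXiv:2211.09571, 2022.

E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4), 1994.

M. de la Haye, P. Lenzner, F. Soheil, and M. Wunderlich. Metric hedonic games on the line. arXiv:2602.05888, 2026.

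K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021a.

K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. *NeurIPS*, 2021b.

J. H. Drèze and J. Greenberg. Hedonic coalitions: Optimality and stability. *Econometrica*, 48(4), 1980.

C. Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.

A. Igarashi and E. Elkind. Hedonic games with graph-restricted communication. *AAMAS*, 2016.

I. Milchtaich and E. Winter. Stability and segregation in group formation. *Games and Economic Behavior*, 38(2), 2002.

D. Peters and E. Elkind. Simple causes of complexity in hedonic games. *IJCAI*, 2015.

R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*, 36(9), 1989.

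## Appendix

### A.1 Proof of Lemma 2.3

If $C$ is IR, then $\|x_k-x_C\|^2\le T(1-1/n)$ for every member. The triangle inequality gives (a). Summing over members gives $Q(C)\le(n-1)T$. Since $nQ(C)=\sum_{j<k}\|x_j-x_k\|^2$, this gives (b).

For (c), suppose that $S$ blocks $C$, and let $s=|S|$. Summing the blocking inequalities gives $s\|x_S-x_C\|^2>T(1-s/n)$. Therefore

$$Q(C)=Q(S)+Q(C\setminus S)+\frac{sn}{n-s}\|x_S-x_C\|^2>T.\qquad\square$$

### A.2 Proof of Theorem 3.1

**Distances.** The coordinates give the following squared distances.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f_i$ to $a_i$ | 15685 | 16133 | 15633 | 15524 | 10985 |
| $f_{i+1}$ to $a_i$ | 16154 | 15658 | 15633 | 12832 | 12625 |
| $f_i$ to $f_{i+1}$ | 15997 | 16081 | 15876 | 14612 | 14354 |
| $f_i$ to $f_{i+2}$ | 39946 | 42289 | 39056 | 39442 | 40417 |
| $a_i$ to $a_{i+1}$ | 56105 | 51757 | 54665 | 37441 | 48690 |

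All other squared distances between distinct locations exceed $50000$. Since $4T(1-1/11)<36655$, Lemma 2.3(a) shows that any two members of an IR coalition share a block. If the coalition contains an anchor, it lies in that anchor's block. Otherwise it is a singleton or a pair $\{f_i,f_{i+1}\}$. Thus **every IR coalition lies in a block**.

**Errors.** In a pair at squared distance $\delta$, both errors equal $\delta/4+5040$. In a triple, a member has error $(2\delta+2\delta'-\delta'')/9+3360$, where $\delta,\delta'$ are her squared distances to the other two and $\delta''$ is the squared distance between those two. The mean of $B_5$ is $(142.75,-186.25)$. These formulas give the values below, all rounded down.

| Agent | Coalition | $i=1$ | $i=2$ | $i=3$ | $i=4$ | $i=5$ |
|---|---|---|---|---|---|---|
| $f_i$ | $B_{i-1}$ | 8572 | 8761 | 8620 | 8625 | 7733 |
| $f_i$ | $B_i$ | 8605 | 8778 | 8625 | 8631 | 7752 |
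| $f_i$ | $A_i+f_i$ | 8961 | 9073 | 8948 | 8921 | 8242 |
| $f_i$ | $A_{i-1}+f_i$ | 8971 | 9078 | 8954 | 8948 | 8248 |
| $a_i$ | $B_i$ | 8657 | 8637 | 8544 | 8037 | 4574 |
| $a_i$ | $A_i+f_i$ | 8961 | 9073 | 8948 | 8921 | 4580 |
| $a_i$ | $A_i+f_{i+1}$ | 9078 | 8954 | 8948 | 8248 | 4762 |
| $a_i$ | $A_i$ | 10080 | 10080 | 10080 | 10080 | 5040 |
| either | $\{f_i,f_{i+1}\}$ | 9039 | 9060 | 9009 | 8693 | 8628 |

We also need the coalitions with exactly one twin. The common error is $7786$ in $\{a_5,f_5\}$ and $8196$ in $\{a_5,f_1\}$. In $\{a_5,f_5,f_1\}$, the errors are $7011$, $7588$ and $8134$, respectively.

The table proves (2). It also proves the following:

$$A_i\text{ and }A_i+f_{i+1}\text{ accept }f_i,\qquad A_i+f_i\text{ accepts }f_{i+1}. \tag{3}$$

Suppose that $\mathcal C$ is individually stable.

**Step 1: the twins are together.** Otherwise their coalitions are disjoint subsets of $B_5$. If one twin is alone, the other has error at least $7011$ and can join her, giving both error $5040$. If neither is alone, their coalitions are $\{a_5,f_5\}$ and $\{a_5',f_1\}$, up to exchanging the twins. Then $f_5$ can join the second pair. Her error falls from $7786$ to $7588$, and the errors of its members fall from $8196$ to $7011$ and $8134$. Both cases contradict stability.

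**Step 2: no coalition equals $\{f_i,f_{i+1}\}$.** Otherwise $A_i$ is also a coalition. If $i\le4$, then $a_i$ can join the pair, since the table shows that all three errors fall. If $i=5$, then $f_5$ can move to $A_5$, by (3) and $8242<8628$.

**Step 3: each $f_i$ belongs to $B_{i-1}$, $B_i$ or $A_i+f_i$.** By Steps 1 and 2, her coalition is one of the five in (2). Suppose it is one of the last two. The coalition containing $A_i$ is then $A_i$ or $A_i+f_{i+1}$. By (2) and (3), her move to it is admissible.

**Step 4: parity.** Each full block contains two ring agents, and there are five ring agents. So $A_i+f_i\in\mathcal C$ for some $i$. By (3), this coalition accepts $f_{i+1}$. By (2) and Step 3, $f_{i+1}$ strictly prefers $B_i$ to her current coalition. This is a contradiction.

The proof uses finitely many strict inequalities, and each holds for either twin. Moving every mean by at most $\rho$ changes each vector $x_j-x_k$ and $x_k-x_C$ by at most $2\rho$. All the inequalities therefore persist for small $\rho$, in any dimension. $\square$

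### A.3 Proof of Corollary 3.2

After rescaling, we may assume $T=10080$. Take $\rho<1$ as in Theorem 3.1. Pack $\Omega(K)$ disjoint cubes of side $1000$ into the sampling region. In each, mark a copy of the eleven-agent instance with its origin at the center. Call a cube *bad* if it contains exactly eleven means and these form a $\rho$-perturbation of the marked copy.

The numbers of means in finitely many disjoint regions of fixed volume converge to independent Poisson variables. So the probability that a given cube is bad tends to a positive constant, and the number $Y$ of bad cubes satisfies $\mathbb EY=\Omega(K)$. Changing one mean changes $Y$ by at most 2. McDiarmid's bounded differences inequality gives

$$\Pr[Y=0]\le\exp\left(-\frac{(\mathbb EY)^2}{2K}\right)=e^{-\Omega(K)}.$$

The agents in a bad cube are more than $250>2\sqrt T$ from all others. By Lemma 2.3(a), an individually stable partition would restrict to an individually stable partition of these eleven agents. This contradicts Theorem 3.1. $\square$

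### A.4 Proof of Theorem 4.1

Individual stability can be checked in polynomial time, which gives membership in NP. It suffices to prove hardness for $d=2$. We use two published results.

- Satisfiability is NP-complete for CNF formulas with a planar incidence graph in which each clause has two or three literals and each variable occurs in exactly three clauses, twice with one sign and once with the other (Dahlhaus et al., 1994). By renaming literals, we assume two positive occurrences.
- A planar graph of maximum degree four can be drawn in polynomial time on a grid of polynomial size, with vertices at lattice points and edges along internally disjoint lattice paths (Tamassia & Tollis, 1989).

**The grid graph.** Attach a new leaf, called a *port*, to each clause vertex of the incidence graph. Draw the resulting graph, scale the drawing by 20, and regard every lattice point on it as a vertex. This gives an induced subgraph of the square grid.

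Each variable vertex is a T-junction. Choose local coordinates in which it is $(0,0)$ and its arms point left, right and up. Delete $(0,1)$, add $(1,1)$ and $(1,2)$, and regard $(1,0)$ as the variable vertex. The resulting graph $G$ is still an induced subgraph of the grid.

Call a vertex even or odd according to the sum of its coordinates. Ports and clause vertices are even, and variable vertices are odd.

Consider the path from a clause $c$ to a variable $y$. If the occurrence is negative, its *head* is $y$. If it is positive, the path ends in three vertices $h,g,y$; we call $h$ its *head* and $g$ its *gate*. In both cases, the *wire* of the occurrence is the subpath from $c$ to the head. Each wire has odd length at least 17.

Orient each port path toward its clause and each wire toward its head. Orient the remaining edges as $y\to g\to h$. Every even vertex other than a port then has exactly one incoming edge.

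**Edge lengths.** Number the edges $1,\dots,m$ in the following order: port paths, negative wires, edges $yg$, edges $gh$, positive wires. Within each path, follow its orientation. Let $\varepsilon=m^{-4}$.

For a vertex $(s,t)$, let $\sigma$ be the sum of the numbers of the edges to its left on its maximal horizontal path in $G$. Define $\tau$ in the same way from the edges below it on its maximal vertical path. Place an agent at

$$(140s-\varepsilon\sigma,\ 140t-\varepsilon\tau).$$

Both displacements lie in $[0,m^{-2}]$. Hence edge $j$ has squared length $(140-\varepsilon j)^2+\theta_j$ with $0\le\theta_j\le\varepsilon$. Consecutive values of the first term differ by more than $\varepsilon$, so the lengths strictly decrease with $j$. In particular:

- **(L1)** Every edge leaving a vertex is shorter than every edge entering it.
- **(L2)** At a positive head $h$, the last edge of the wire is shorter than $gh$.

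Adjacent vertices are at distance between 139 and 141, and nonadjacent vertices are at distance more than 196. Set $T=10080$. Since $141^2<2T<196^2$, the IR pairs of vertices are exactly the edges of $G$. An agent strictly prefers any incident edge to being alone, and prefers shorter edges to longer ones.

Every triple of vertices contains a nonadjacent pair, so its average squared distance is at least $(2\cdot139^2+196^2)/3>2T$. Averaging over triples and applying Lemma 2.3(b), no set of three or more vertices is IR.

**The gadgets.** At each port, attach a congruent copy of the eleven-agent instance, identifying $a_3$ with the port. Rotate the copy so that the port path leaves in its positive vertical direction.

In the coordinates of the copy, the ten new agents have height at most 0 and lie within 510 of the port. The other vertices on the first straight segment of the port path have height at least 247. All remaining vertices of $G$, including the other ports, are more than 2500 from the port. Thus each new agent is more than $2\sqrt T$ from every agent outside her gadget.

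By Lemma 2.3(a) and Appendix A.2,

$$\text{every IR coalition is a singleton, an edge of }G,\text{ or a subset of a block of one gadget.} \tag{4}$$

In particular, IR coalitions have at most four members. The construction takes polynomial time.

**An individually stable partition gives a satisfying assignment.** Let $\mathcal C$ be individually stable. Each port must be paired with its neighbor in $G$. Otherwise, by (4), its gadget would be a union of coalitions, contradicting Theorem 3.1.

Call an edge $u\to v$ *active* if $u$ is even and $\{u,v\}\in\mathcal C$. We claim that if $u\to v$ is active and $v\to w$ is an edge, then some edge leaving $w$ is active. Indeed, $w$ is not alone, since otherwise $v$ could move to her by (L1). The only edge entering $w$ comes from $v$, who is paired with $u$. So $w$ is paired along an outgoing edge, which proves the claim.

Apply the claim repeatedly, starting at each port. Every clause then has a wire whose last edge is active. If this wire is negative, one more application shows that both edges $gh$ of its variable are active.

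Declare a variable true exactly when the last edge of one of its positive wires is active. If the wire found for a clause is positive, its literal is true. If it is negative, both positive heads of that variable are paired with their gates, so the variable is false. Every clause is therefore satisfied.

**A satisfying assignment gives a stable partition.** Write each wire as $v_0,\dots,v_\ell$, where $v_0$ is the clause. Form the following coalitions.

1. On a wire whose literal is true, form the pairs $v_2v_3,\dots,v_{\ell-1}v_\ell$.
2. On a wire whose literal is false, form the pairs $v_1v_2,\dots,v_{\ell-2}v_{\ell-1}$.
3. Pair each clause with the nearest vertex $v_1$ among its true wires.
4. Pair each true variable with its nearer gate. For each false variable, form both pairs $gh$.
5. On each port path, pair consecutive vertices starting from the port. This covers the whole path except the clause.
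6. In each gadget, form $B_1$, $A_2+f_3$, $B_4$ and $A_5$. This covers the whole gadget except the port.

All remaining agents are alone. Every coalition is IR, so an admissible move would create an IR coalition. By (4), only two kinds of move need checking.

First, a vertex of $G$ might join a neighbor who is alone. One kind of singleton is an unchosen $v_1$ on a true wire. Her neighbors are paired along shorter edges, by rule 3 and (L1). The only other kind is the farther gate of a true variable. Her neighbors are paired along shorter edges, by rule 4 and (L2). So no such move is profitable.

Second, a move might take place within a block. The only candidates are $f_2$ joining $A_2+f_3$, and $f_1$ or $f_5$ joining $A_5$. None is profitable, by (2).

Finally, an IR coalition of size at most two cannot be blocked. By the error table, every member of $B_1$ or $B_4$ strictly prefers the full block to each of its proper subsets containing her. The partition is therefore stable. $\square$

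### A.5 Proof of Theorem 5.1

Let $u$ and $v$ be the agents at $-9$ and $-6$. Call the others *zeros* and *ones*. A coalition is *pure* if it contains only zeros or only ones. We use three calculations.

- **(F1)** A pure coalition of size $n-1$ accepts any agent at distance $D\le10$, because $D^2/n^2+100/n\le100/(n-1)$. The newcomer's error is $D^2(1-1/n)^2+100/n<100$.
- **(F2)** In a coalition of $u$, $v$ and $j\ge1$ zeros, the zeros have error $225/(j+2)^2+100/(j+2)$. This exceeds $100/j$ exactly when $j>16$, and then the zeros block.
- **(F3)** In a coalition of $v$ and $n-1$ zeros, the zeros have error $36/n^2+100/n$ and $v$ has error $36+28/n+36/n^2$. Both decrease with $n$, so the coalition accepts another zero.

**No interval partition is stable.** Suppose that one is. It has at most one pure coalition of each type, since otherwise a member of a smallest one could move to another. So the zeros meet at most three coalitions, and the ones meet at most two. Choose a coalition $Z$ with at least 500 zeros and a coalition $O$ with at least 750 ones.

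The zeros of $Z$ do not block, so their error is at most $1/5$. The same holds for the ones of $O$. Hence $|x_Z|<1/2$ and $|x_O-1|<1/2$. It follows that $Z\ne O$ and that $Z$ lies to the left of $O$. It also follows that a one in $Z$, or a zero in $O$, would have error greater than $1/4$.

If $Z$ contained a one, then $O$ would be pure and that agent could move to $O$. So $Z$ contains no ones. By (F2), it does not contain $u$ either. By (F1) or (F3), $Z$ accepts another zero, who would then have error at most $1/5$. Therefore $O$ contains no zeros and is pure.

If $u$ were alone, she could move to $O$ by (F1). So her coalition consists of $u$, $v$ and $j$ zeros, where $j\le16$ by (F2), and $Z$ is pure. If $j\ge1$, these zeros have error at least $100/18$, and one of them can move to $Z$. If $j=0$, then $v$ has error $52.25$ and can move to $Z$, where her error is below 37. Both cases are contradictions.

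**A stable partition exists.** Put $v$ with all the zeros and $u$ with all the ones. Both coalitions have $Q<100$, so neither is blocked, by Lemma 2.3(c). A zero or a one who switched coalitions would raise her error from below $1/5$ to above $1/4$. Agent $v$ would raise hers from below 37 to above 42. The zeros refuse $u$, since their error is now at most $100/1500$ and would exceed this value by (F2). $\square$

### A.6 Proof of Theorem 5.3

**Lemma A.1.** *Let $d=1$. If $C$ accepts $k$, and $x_k$ is a largest or smallest mean in $C+k$, then $Q(C+k)\le T$.*

*Proof.* Let $n=|C|+1$. Translate and reflect so that $x_{C+k}=0$ and $x_k=p\ge0$ is largest. Let $-q\le0$ be the smallest mean in $C$. Then $x_C=-p/(n-1)$, so $p\le(n-1)q$. Acceptance by the agent at $-q$ means

$$q^2+\frac Tn\le\Bigl(q-\frac p{n-1}\Bigr)^2+\frac T{n-1}.$$

Rearranging gives $2pq\le p^2/(n-1)+T/n\le pq+T/n$, so $npq\le T$. As in the variance bound of Bhatia & Davis (2000), summing $(p-x_j)(x_j+q)\ge0$ over $C+k$ gives $Q(C+k)\le npq\le T$. $\square$

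We run the following form of the algorithm of Igarashi & Elkind (2016) on the path $1,\dots,K$. For $i=1,\dots,K$, construct an interval $I_i$ ending at $i$:

1. Start with $I=I_{i-1}+i$ if $i>1$ and $I_{i-1}$ accepts $i$. Otherwise start with $I=\{i\}$.
2. While $I$ has a left neighbor $j$ such that $I$ accepts $j$ and $E_j(I+j)<E_j(I_j)$, add $j$ to $I$.
3. Set $I_i=I$.

Output $I_K$. If it begins at $j+1>1$, also output $I_j$, and continue in this way. The procedure takes polynomial time.

Each $I_i$ is a singleton or results from an accepted addition at one end. By Lemmas A.1 and 2.3(c), the output is in-coalition core stable.

Accepted additions never hurt existing members. By induction, $E_j(I_i)\le E_j(I_j)$ for every $j\in I_i$. Now consider consecutive output intervals $I_j$ and $I_i=[j+1:i]$. Agent $j$ has no admissible move to $I_i$, because the loop stopped. Let $k=j+1$. If $I_j$ accepts $k$, then the construction of $I_k$ started from $I_j+k$, so

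$$E_k(I_i)\le E_k(I_k)\le E_k(I_j+k).$$

Thus $k$ has no admissible move to $I_j$. These are all the moves that produce an interval. $\square$
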